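# How Many Change-Points Can the Schwarz Criterion Search? Sharp Limits in Segmented Line Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For large enough $d$, the criterion $\log(RSS_k/n)+dk\log n/n$ consistently selects the number of change-points in segmented line regression, provided that $k$ is limited by a fixed bound $K$. We determine how far this bound can be relaxed. We assume Gaussian errors, a fixed mean function and an equally spaced design. No minimum segment length is imposed, and exact fits are discarded.

For the model without the continuity constraint and $2<d<6$, the limiting probability of correct selection falls from one to zero as $K$ passes $n/2-cn^{1-d/6}$, where $c=0.4486\ldots$ is given in closed form. The bound can be removed if and only if $d>6$. These results also hold for random designs with a density bounded away from zero and infinity.

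For the model with the continuity constraint and free change-point locations, interpolating the data takes $\rho n+O_p(\sqrt n)$ change-points, where $0.754<\rho<0.777$. For $2<d<3/\rho$, the transition has a Gaussian profile of width $\sqrt n$ around $K=\rho n$. The bound can be removed if and only if $d>3/\rho$.

**Keywords:** Bayes Information Criterion; Segmented line regression; Model selection; Interpolation

## 1 Introduction

An information criterion needs two inputs, a penalty and a list of candidate models. For change-point problems with unknown variance, the theory of the criterion of Schwarz (1978) has mostly concerned the penalty. Yao (1988) proved consistency for changes in a normal mean, and Liu et al. (1997) did so for segmented regression with a penalty of larger order. Both assumed a fixed upper bound on the number of change-points.

Prompted by the modified criterion of Zhang and Siegmund (2007), Kim and Kim (2016) studied

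$$BIC_d(k)=\log(RSS_k/n)+dk\,\frac{\log n}{n},\qquad 0\le k\le K, \tag{1}$$

where $RSS_k$ is the smallest residual sum of squares attainable with $k$ change-points. They proved consistency for $d\ge4$ in the Gaussian model without the continuity constraint. For the continuous, or joinpoint, model of Kim et al. (2000), they supported $d=3$ by simulations. Their $K$ is also fixed, so the user must know a bound on the quantity being estimated.

Prior bounds have been removed in other order selection problems, by Csiszár and Shields (2000) for Markov chains and by Gassiat and van Handel (2013) for mixtures. For changes in slope with known variance, Zheng et al. (2022) proved consistency of the penalty $(2+\delta)\log n$ per change-point without limiting the candidates. Criterion (1) behaves differently, because each candidate supplies its own variance estimate and the logarithm is unbounded below. The risk bounds of Baraud et al. (2009, Section 3) for such criteria require dimensions $O(n/\log^2n)$ for collections as rich as ours. Fryzlewicz (2026) uses a bound $K=o(n/\log n)$ in selecting among candidate segmentations. We are not aware of an earlier sharp condition on $K$ for (1).

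This paper finds the boundary for $d>2$, under the assumptions of Section 2. Let $k^*$ be the smallest number of change-points that fits the data exactly. We show that $k^*/n$ has a limit $\rho$ and that

$$RSS_{k^*-s}=(1+o_p(1))\,\frac{\sigma^2s^3}{c^3n^2}\qquad(s\to\infty,\ s=o(n)), \tag{2}$$

and we identify $\rho$ and $c$ in both models. For $2<d<3/\rho$, it follows that (1) is consistent until $K$ reaches $k^*-cn^{1-d\rho/3}$, and selects a nearly saturated model afterwards. The consequences for the criteria of Kim and Kim (2016) with $d>2$ are as follows.

| Model | Criterion | Boundary for $K$ | No bound is needed exactly when |
|---|---|---|---|
| Unconstrained | $BIC_3$ | $n/2-0.4486\,n^{1/2}$ | $d>6$ |
| Unconstrained | $BIC_4$ | $n/2-0.4486\,n^{1/3}$ | $d>6$ |
| Constrained | $BIC_3$ | $\rho n$, with a window of order $\sqrt n$ | $d>3/\rho$, where $3.86<3/\rho<3.98$ |

Thus each of these criteria can search a number of change-points proportional to $n$, but none can do without a bound.

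Section 2 treats the unconstrained model and Section 3 the constrained model. Section 4 discusses the results, and the lemmas are proved in the Appendix.

## 2 Search Range and Consistency: Unconstrained Model

Let $x_1<\dots<x_n$ be points in $[0,1]$, and let

$$y_i=f(x_i)+\epsilon_i,$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$. The function $f$ does not depend on $n$. It has $\kappa_0\ge0$ change-points $0<\tau_1<\dots<\tau_{\kappa_0}<1$ and is linear between them, with different lines on adjacent segments.

**Assumption 1.** The $x_i$ are the ordered values of a random sample, independent of the errors, from a density on $[0,1]$ that is bounded away from zero and infinity.

**Assumption 1′.** $x_i=i/n$.

In the *unconstrained model*, one of these assumptions holds, and $RSS_k$ is the minimum over piecewise linear functions with at most $k$ change-points. In the *constrained model*, Assumption 1′ holds, and both $f$ and the fitted functions are continuous. Fitted change-points may be any real numbers. These design conditions are stronger than those of Kim and Kim (2016), which concern only neighborhoods of the $\tau_j$.

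Let $k^*=\min\{k:RSS_k=0\}$. Since $BIC_d(k^*)=-\infty$, we discard exact fits and define

$$\hat\kappa=\mathop{\rm argmin}_{0\le k\le\min(K_n,\,k^*-1)}BIC_d(k).$$

The bound $K_n\ge\kappa_0$ may be infinite or may depend on the data. Put

$$Q_n(s)=RSS_{k^*-s},\qquad V_n(\lambda)=\max_{0\le s\le k^*}\{\lambda s-Q_n(s)\}.$$

The estimator is scale invariant, so **we take $\sigma=1$ from now on**. We write w.h.p. for "with probability tending to one", and $C$ denotes a constant that may change from line to line.

In the unconstrained model, any two observations are collinear and almost surely no three are. Hence $k^*=\lceil n/2\rceil-1$. In this section, let

$$\rho=\frac12,\qquad J=2\log(1+\sqrt2)-\frac{2\sqrt2}{3},\qquad v=\frac{J}{4\sqrt\pi},\qquad c=\Big(\frac{27v^2}{4}\Big)^{1/3}=0.4486\ldots$$

We need three lemmas. The first deals with small models. For fixed $k$, its proof is the argument of Kim and Kim (2016) with a sharper maximal inequality, and it gives the constant 2 that also appears in Zheng et al. (2022). Let

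$$B_0=\log(\|\epsilon\|^2/n)+d\kappa_0\frac{\log n}{n},$$

so that $BIC_d(\kappa_0)\le B_0$ and $B_0\xrightarrow{p}0$.

**Lemma 1.** *In either model, $RSS_{\kappa_0}/n\xrightarrow{p}1$, and there is an $\eta>0$ such that w.h.p. $RSS_k/n>1+\eta$ for all $k<\kappa_0$. If $d>2$ and $m_n=o(n)$, then w.h.p. $BIC_d(k)>B_0$ for all $k\le m_n$ with $k\ne\kappa_0$.*

**Lemma 2.** *In the unconstrained model, if $\lambda=\lambda_n\to0$ and $n^2\lambda\to\infty$, then*
$$V_n(\lambda)/(n\lambda^{3/2})\xrightarrow{p}v.$$

**Lemma 3.** *In either model, $P(n^2Q_n(1)\le t^2)\le t$ for all $t>0$, and*
$$\liminf_{n\to\infty}P(n^2Q_n(1)\le1/2)>0.$$

**Theorem 1.** *In the unconstrained model, for nonrandom integers $s_n\to\infty$ with $s_n=o(n)$,*
$$c^3n^2Q_n(s_n)/s_n^3\xrightarrow{p}1.$$

**Proof.** Let $\lambda=\{2s_n/(3vn)\}^2$ and $u_n=vn\lambda^{3/2}$. Then $\lambda s_n=3u_n/2$ and $u_n/2=s_n^3/(c^3n^2)$. By Lemma 2,

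$$Q_n(s_n)\ge\lambda s_n-V_n(\lambda)=(1/2+o_p(1))u_n.$$

For the upper bound, fix $t>1$ and let $\hat s$ attain $V_n(t\lambda)$. Since $V_n(\lambda)\ge V_n(t\lambda)-(t-1)\lambda\hat s$,

$$\frac{\lambda\hat s}{u_n}\ge\frac{t^{3/2}-1}{t-1}+o_p(1).$$

The fraction on the right exceeds $3/2$, so $\hat s\ge s_n$ w.h.p. We also have $V_n(t^2\lambda)\ge tV_n(t\lambda)+(t-1)Q_n(\hat s)$. As $Q_n$ is nondecreasing, w.h.p.

$$\frac{Q_n(s_n)}{u_n}\le\frac{Q_n(\hat s)}{u_n}\le\frac{t^3-t^{5/2}}{t-1}+o_p(1).$$

The last fraction tends to $1/2$ as $t\downarrow1$. ∎

**Theorem 2.** *In the unconstrained model, let $0<d<3/\rho$, $\gamma=1-d\rho/3$ and $0<\delta<1$.*

*(i) If $d>2$, then $P\big(\hat\kappa\ne\kappa_0,\ K_n\le k^*-(1+\delta)cn^\gamma\big)\to0$.*

*(ii) $P\big(\hat\kappa=\kappa_0,\ K_n\ge k^*-(1-\delta)cn^\gamma\big)\to0$. If $d>2$, this remains true with $\hat\kappa=\kappa_0$ replaced by $\hat\kappa\le k^*-n/\log^2n$.*

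**Proof.** Let $s_n^0=\lfloor n/\log^2n\rfloor$. By Theorem 1, $Q_n(s_n^0)\ge n/\log^7n$ w.h.p. On this event, every $k$ with $n/\sqrt{\log n}<k\le k^*-s_n^0$ satisfies

$$BIC_d(k)\ge d\sqrt{\log n}-7\log\log n\to\infty.$$

Lemma 1 covers the smaller values of $k$. Thus, for $d>2$, w.h.p.

$$BIC_d(k)>B_0\ge BIC_d(\kappa_0)\quad\text{for all }k\le k^*-s_n^0,\ k\ne\kappa_0. \tag{3}$$

For every $d>0$, we have $BIC_d(\kappa_0)\xrightarrow{p}0$ and $(k^*/n-\rho)\log n\xrightarrow{p}0$. Therefore, uniformly in $1\le s\le s_n^0$,

$$BIC_d(k^*-s)-BIC_d(\kappa_0)=\log\{n^{d\rho-1}Q_n(s)\}+o_p(1). \tag{4}$$

Let $s_\pm=\lceil(1\pm\delta)cn^\gamma\rceil$. By Theorem 1, $n^{d\rho-1}Q_n(s_\pm)\xrightarrow{p}(1\pm\delta)^3$.

Under the condition on $K_n$ in (i), every candidate $k^*-s$ has $s\ge s_+$. By monotonicity of $Q_n$, w.h.p. (4) is positive for all $s_+\le s\le s_n^0$. Together with (3), this proves (i).

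Under the condition in (ii), $k^*-s_-$ is a candidate, and (4) is negative there w.h.p. This proves the first assertion of (ii), and (3) gives the second. ∎

The next theorem determines what must be added to the penalty if no bound is to be used.

**Theorem 3.** *In the unconstrained model, let $d>2$ and $b\ge0$. The minimizer of*

$$BIC_d(k)-b\log(1-k/k^*),\qquad0\le k<k^*, \tag{5}$$

*equals $\kappa_0$ w.h.p. if and only if $b+d\rho>3$. Moreover, among all $d>0$, $BIC_d$ with $K_n=\infty$ is consistent if and only if $d>3/\rho$.*

**Proof.** Suppose that $b+d\rho>3$. The added term increases with $k$ and is $o_p(1)$ at $\kappa_0$. By Lemma 1 and (3), we need only exclude $k=k^*-s$ with $1\le s\le s_n^0$.

Fix $\delta>0$ and an integer $M>3/\delta$. By Lemma 3 and Theorem 1, w.h.p.

$$Q_n(\lceil n^{j/M}\rceil)\ge n^{3j/M-2}/\log n,\qquad j=0,\dots,M-1.$$

Monotonicity then gives $Q_n(s)\ge s^3n^{-2-\delta}$ for all $1\le s\le s_n^0$. By (4), the value of (5) at $k^*-s$ is at least

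$$(b-3)\log(n/s)+(d\rho-\delta)\log n-O_p(1)\ \ge\ \{\min(b-3,0)+d\rho-\delta\}\log n-O_p(1).$$

This tends to infinity for small $\delta$, while the value at $\kappa_0$ tends to zero.

If $b+d\rho\le3$, the value of (5) at $k^*-1$ is at most $\log\{n^2Q_n(1)\}+o_p(1)$. By Lemma 3, it is below the value at $\kappa_0$ with probability bounded away from zero.

The last assertion is the case $b=0$, together with Theorem 2(ii) for $d\le2$. ∎

**Remark 1.** For even $n$, taking $b=1$ in (5) is equivalent to dividing $RSS_k$ by its residual degrees of freedom $n-2k-2$ instead of by $n$. This lowers the critical value of $d$ from 6 to 4, and $d=4$ itself still fails.

**Remark 2.** Requiring two observations per segment does not change $RSS_k$ for $k<k^*$. Indeed, a partition into $k+1$ segments that contains a singleton has a singleton and a segment of size at least three with only pairs between them. Taking one point from the larger segment and pairing again removes the singleton without increasing the residual sum of squares.

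Requiring three observations per segment forces $k<n/3$. It can only increase $RSS_k$, and it leaves $f$ admissible w.h.p. By (3), no further bound is then needed for any $d>2$.

## 3 Search Range and Consistency: Constrained Model

With the continuity constraint, $k^*$ is random and depends on the signs of the second differences of the data. Extend the errors to a doubly infinite independent sequence, and let

$$\zeta_i=(\epsilon_i-2\epsilon_{i+1}+\epsilon_{i+2})/\sqrt6.$$

This stationary Gaussian sequence has correlations $-2/3$ and $1/6$ at lags one and two, and zero at larger lags.

Let $p_m$ be the probability that $\zeta_1,\dots,\zeta_m$ have the same sign. Let $L^+$ and $L^-$ be the numbers of consecutive positive terms at the start of $\zeta_1,\zeta_2,\dots$ and of $\zeta_{-1},\zeta_{-2},\dots$, respectively. In this section, the constants are

$$\rho=\sum_{m\ge1}(-1)^{m-1}p_m,\qquad q=P(L^+\text{ and }L^-\text{ are even}\mid\zeta_0=0),$$

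$$v=\frac{4q}{3\sqrt{2\pi}},\qquad c=\Big(\frac{27v^2}{4}\Big)^{1/3}=\Big(\frac{6q^2}{\pi}\Big)^{1/3}.$$

Given $\zeta_0=0$, the variables $\zeta_1$ and $\zeta_{-1}$ have correlation $-1/2$. Hence $q\ge P(L^+=L^-=0\mid\zeta_0=0)=1/6$.

**Lemma 4.** *In the constrained model, $(k^*-\rho n)/\sqrt n$ converges in distribution to $N(0,\omega^2)$, where $\omega>0$ does not depend on $f$. Furthermore, $0.754<\rho<0.777$.*

**Lemma 5.** *In the constrained model, if $\lambda=\lambda_n\to0$ and $n^2\lambda\to\infty$, then $V_n(\lambda)/(n\lambda^{3/2})\xrightarrow{p}v$.*

**Theorem 4.** *Consider the constrained model, with $x_i=i/n$.*

*(i) Theorems 1, 2 and 3 hold with the constants $\rho$ and $c$ of this section. In particular, when $K_n=\infty$, $BIC_4$ is consistent, while the probability that $BIC_3$ selects $\kappa_0$ tends to zero.*

*(ii) Let $2<d<3/\rho$, and let $K_n\ge\kappa_0$ be nonrandom with $(K_n-\rho n)/\sqrt n\to z\in[-\infty,\infty]$. Then*

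$$P(\hat\kappa=\kappa_0)\to1-\Phi(z/\omega),$$

*where $\Phi$ is the standard normal distribution function.*

**Proof.** The proofs of Theorems 1–3 use only Lemmas 1–3, the monotonicity of $Q_n$, and the relation $(k^*/n-\rho)\log n\xrightarrow{p}0$. Lemma 5 replaces Lemma 2. Lemma 4 supplies the last relation and shows that $3.86<3/\rho<3.98$. This proves (i).

For (ii), the inequalities $d>2$ and $\rho>3/4$ give $\gamma<1/2$. By Lemma 4, the two probabilities $P(K_n\le k^*-(1\pm\delta)cn^\gamma)$ both tend to $1-\Phi(z/\omega)$. By Theorem 2, $P(\hat\kappa=\kappa_0)$ lies between them up to $o(1)$. ∎

## 4 Discussion

The exponent three in (2) has a simple interpretation. Near saturation, change-points are saved by finding nearly collinear triples of observations. The $j$th best triple costs about $(j/n)^2$, so $s$ triples cost about $s^3/n^2$. A model chosen in advance with $s$ residual degrees of freedom would instead have a residual sum of squares of order $s$. This difference is why correcting for degrees of freedom is not enough.

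The constants reflect which triples can be used. In the unconstrained model, their starting positions must alternate in parity. In the constrained model, a triple helps only if it splits a run of convex or concave triples into two parts of even length.

We have not tried to find the smallest penalty for a fixed $K$, and the condition $d>2$ in Lemma 1 is not claimed to be necessary. The results are asymptotic, and $\kappa_0$ is fixed. The constants in Section 3 are specific to equal spacing and free change-point locations. A growing number of true change-points, and unequal spacing under continuity, are left for future work.

## Appendix: Proofs of Lemmas

A *block* is a set of consecutive indices. Let $H_B$ be the projection onto vectors that are linear in $x$ on the block $B$ and zero elsewhere. Let $R(B)$ be the residual sum of squares of the line fitted to the data in $B$.

With $h_i=x_{i+1}-x_i$, let $a_i$ be the unit vector supported on $\{i,i+1,i+2\}$ in the direction $(h_{i+1},-h_i-h_{i+1},h_i)$. Put $Z_i=a_i'y$ for $1\le i\le n-2$, so that $R(\{i,i+1,i+2\})=Z_i^2$.

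Given the design, the $Z_i$ are normal with unit variance, and all but at most $2\kappa_0$ have mean zero. Collections of them whose indices are at least three apart are independent.

**Lemma A.1.** *We have $\max_B\|H_B\epsilon\|^2\le(2+o_p(1))\log n$. The maximum over blocks with one endpoint at a given index, which may depend on the design, is $O_p(\log\log n)$.*

**Proof.** We use the standard dyadic approximation of intervals; see Arias-Castro et al. (2005). By Chernoff's bound for uniform spacings, w.h.p.

$$C^{-1}(j-i)/n\le x_j-x_i\le C(j-i)/n\quad\text{whenever }j-i\ge\log^2n.$$

Condition on such a design. In a block of size $m\ge\log^3n$, the range and the standard deviation of the $x_i$ are both of order $m/n$. Hence every leverage is at most $C/m$. Also $P(\|H_B\epsilon\|^2>t)\le e^{-t/2}$, so w.h.p. $\|H_B\epsilon\|^2\le5\log n$ for all blocks.

If $|B|<\log^3n$, put $\tilde B=B$. Otherwise, let $g$ be the power of two with $g\log n\le|B|<2g\log n$, and obtain $\tilde B$ by rounding both endpoints inward to multiples of $g$. A unit vector in the range of $H_B$ has squared norm at most $C/\log n$ on each removed piece, and it is linear there. Thus w.h.p.

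$$\|H_B\epsilon\|\le\|H_{\tilde B}\epsilon\|+C\quad\text{for all }B.$$

There are $O(n\log^3n)$ possible blocks $\tilde B$, and $O(\log^3n)$ if one endpoint of $B$ is given. A union bound proves both assertions. ∎

**Lemma A.2.** *As $t\to0$, $P(|Z_i|\le t,\ |Z_j|\le t)=o(t)$, uniformly in $n$ and $i\ne j$.*

**Proof.** Given the design, the probability is at most $\min\{t,\ t^2(1-r^2)^{-1/2}\}$, where $r=a_i'a_j$. If $|i-j|\ge3$, then $r=0$. Otherwise, $r$ is a continuous function of at most three ratios of adjacent spacings, and $|r|<1$ because $a_i$ and $a_j$ have different supports.

Under Assumption 1′, these ratios equal one. Under Assumption 1, each is within a constant factor of a ratio of uniform spacings, which is distributed as a ratio of independent exponential variables. Thus $(1-r^2)^{-1/2}$ is uniformly tight, and averaging over the design proves the lemma. ∎

For the constrained model, let $\Delta$ be the matrix with rows $a_i'$, so that $Z=\Delta y$. A *run* of a vector $z$ is a maximal block on which $z$ is strictly positive, or on which it is strictly negative. Define

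$$\nu(z)=\sum_{\text{runs }I}\lceil|I|/2\rceil.$$

The following count is essentially the sparsest-interpolant formula of Debarre et al. (2022). We include a proof for our setting.

**Lemma A.3.** *Under Assumption 1′, the least number of change-points of a continuous piecewise linear function with values $u\in\mathbb R^n$ at the design points is $\nu(\Delta u)$. Consequently, $k^*=\nu(Z)$ and*

$$RSS_k=\min\{\|e\|^2:\nu(Z-\Delta e)\le k\}.$$

*Changing one coordinate of $z$ changes $\nu(z)$ by at most one.*

**Proof.** The kernel of $\Delta$ consists of the lines. For $t=(j+\theta)/n$ with $0\le\theta\le1$, the image of $(x-t)^+$ is a positive multiple of the vector with entries $1-\theta$ and $\theta$ at positions $j-1$ and $j$. Positions outside $\{1,\dots,n-2\}$ are omitted.

Hence $k$ change-points suffice exactly when $\Delta u$ is a sum of $k$ vectors, each of one sign and supported on at most two adjacent indices. These sums form a finite union of closed polyhedral cones, so the minimum defining $RSS_k$ is attained.

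Every positive coordinate must be covered by a positive summand, and no summand meets two positive runs. The same holds for negative coordinates. Thus $\nu(\Delta u)$ summands are necessary, and cutting each run into pairs and at most one singleton shows that they suffice. Changing one coordinate amounts to adding one summand. ∎

### Proof of Lemma 1

The midpoints between successive true change-points divide $[0,1]$ into $\max(\kappa_0,1)$ *cells*. For a candidate function $g$ with at most $k$ change-points, partition the indices at the change-points of $g$, at those of $f$, and at the midpoints. This partition $\pi$ has at most $m=k+2\kappa_0+1$ blocks. The vector $g-f$ lies in the range of $H_\pi=\sum_{B\in\pi}H_B$, so

$$\|y-g\|^2-\|\epsilon\|^2\ \ge\ \|g-f\|^2-2\|g-f\|\,\|H_\pi\epsilon\|\ \ge\ -\|H_\pi\epsilon\|^2. \tag{6}$$

Fix $a>2$. There are at most $(en/j)^j$ partitions into $j$ blocks, and each satisfies $E\exp(\|H_\pi\epsilon\|^2/a)\le(1-2/a)^{-j}$. Put $C_a=2e/(1-2/a)$. By Markov's inequality and a sum over $j$, with probability at least $1-1/n$,

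$$\|H_\pi\epsilon\|^2\le a\{m\log(C_an/m)+\log n\} \tag{7}$$

for every $m\le n$ and every partition into at most $m$ blocks.

We may assume that $m_n\to\infty$. The bound (7) is $o(n)$ uniformly for $k\le m_n$. Since $RSS_k\le\|\epsilon\|^2$ for $k\ge\kappa_0$, we obtain $RSS_k/n\xrightarrow{p}1$ uniformly for $\kappa_0\le k\le m_n$. Uniformly over the same range,

$$n\{BIC_d(k)-B_0\}\ge d(k-\kappa_0)\log n-(1+o_p(1))(\|\epsilon\|^2-RSS_k). \tag{8}$$

If $d>2$, choose $a<d$. By (6) and (7), there is a constant $k_1$ such that w.h.p. the right side of (8) is positive for all $k_1\le k\le m_n$.

It remains to treat fixed $k$. Suppose that $\kappa_0\ge1$ and that $g$ has no change-point inside some cell. The mean squared error of the best linear approximation to $f$ on that cell has a positive limit, so $\|g-f\|^2\ge n/C$ w.h.p. By (6) and (7), there is an $\eta>0$ such that w.h.p. all such $g$ satisfy $\|y-g\|^2\ge\|\epsilon\|^2+2\eta n$. This covers every candidate when $k<\kappa_0$.

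For $k>\kappa_0$, consider the remaining functions $g$. At most $k-\kappa_0$ blocks lie between two change-points of $g$ inside the same cell. Every other block has an endpoint at one of a bounded number of indices determined by the design. Lemma A.1 and (6) give

$$\|\epsilon\|^2-RSS_k\le(2+o_p(1))(k-\kappa_0)\log n.$$

The right side of (8) is therefore positive w.h.p. ∎

### Proof of Lemma 2

Put $\mu=\lambda/2$, and give a block $B$ the score $\mu(|B|-2)-R(B)$. For a partition into $k+1$ blocks, $\sum_B(|B|-2)$ is within one of $2(k^*-k)$. Hence $V_n(\lambda)$ is within $\mu$ of the largest total score of a partition. A singleton scores $-\mu$, a pair scores zero, and the triple starting at $i$ scores $\mu-Z_i^2$.

*Step 1: removing long blocks.* Any block can be split into pairs and at most one singleton. Therefore a block of size $m\ge4$ in an optimal partition has score at least $-\mu$, and so $R(B)\le\mu m$. Splitting it loses at most $\mu m$.

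Given the design, $R(B)$ is stochastically at least $\chi^2_{m-2}$. By Chernoff's bound, $P(R(B)\le\mu m)\le(2e\mu)^{(m-2)/2}$. The expected loss from allowing only blocks of size at most three is thus at most

$$n\sum_{m\ge4}\mu m(2e\mu)^{(m-2)/2}=O(n\mu^2)=o(n\mu^{3/2}).$$

*Step 2: alternating sequences.* Let $w_i=\max(\mu-Z_i^2,-\mu)$ for $i\le n-2$, and let $w_{n-1}=w_n=-\mu$. Define

$$W=\max\Big\{\sum_{j=1}^m w_{i_j}:\ m\ge0,\ 1\le i_1<\dots<i_m\le n,\ i_j\equiv j\pmod2\Big\}.$$

In a partition into blocks of size at most three, the starting indices of the odd-sized blocks form such a sequence. Its total score is therefore at most $W$.

Conversely, take an optimal sequence and delete pairs of adjacent indices $i,i+1$ until none remains. Each deletion preserves the parity condition and loses at most $2\mu$. It loses nothing unless both $Z_i^2$ and $Z_{i+1}^2$ are below $2\mu$. By Lemma A.2, the expected total loss is $o(n\mu^{3/2})$.

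The remaining indices are at least three apart. Start a triple at each of them with $w_i>-\mu$, and place a singleton at each of the others. The rest can be filled with pairs and at most one final singleton. Together with Step 1, this gives

$$V_n(\lambda)=W+o_p(n\mu^{3/2}). \tag{9}$$

*Step 3: an identity for $W$.* We use a two-state recursion of the kind used for ground states of random Ising chains (Derrida et al., 1978). Let $W_i^0$ and $W_i^1$ be the best totals over admissible sequences in $\{1,\dots,i\}$ of even and odd length, respectively.

For odd $i\ge3$, only $W^1$ can change, and $W_i^1=\max(W_{i-1}^1,W_{i-1}^0+w_i)$. For even $i$, the roles are reversed. Thus $D_i=W_i^1-W_i^0$ satisfies $D_1=w_1$ and

$$D_i=\begin{cases}\max(D_{i-1},w_i),&i\text{ odd},\\ \min(D_{i-1},-w_i),&i\text{ even}.\end{cases}$$

It follows that $|D_i|\le\mu$, and that $W^0+W^1$ increases by $|D_i-D_{i-1}|$ at step $i$. Hence

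$$W=\frac12\sum_{i=2}^n|D_i-D_{i-1}|+O(\mu)=\frac\mu2\int_{-1}^1M(u)\,du+O(\mu), \tag{10}$$

where $M(u)$ is the number of changes in the sequence of indicators $1\{D_i>\mu u\}$.

Fix $u\in(-1,1)$. *Mark* an odd index $i\le n-2$ if $Z_i^2<\mu(1-u)$, and an even one if $Z_i^2\le\mu(1+u)$. An odd mark sets the indicator to one, an even mark sets it to zero, and an unmarked index leaves it unchanged. So $M(u)$ is within one of the number of parity changes between successive marks.

*Step 4: counting parity changes.* Apart from at most $2\kappa_0$ indices, the marking probabilities given the design are

$$\alpha\sim\sqrt{2\mu(1-u)/\pi}\ \text{ at odd indices},\qquad\beta\sim\sqrt{2\mu(1+u)/\pi}\ \text{ at even indices}.$$

First consider independent marks with these probabilities. The waiting times between parity changes are independent, with means alternating between $2/\alpha-1$ and $2/\beta-1$, and with variances $O(1/\mu)$. Since $n\sqrt\mu\to\infty$, Chebyshev's inequality shows that there are $(1+o_p(1))\,n\alpha\beta/(\alpha+\beta)$ parity changes.

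To transfer this to the actual marks, fix $\ell\ge3$. Divide the indices into consecutive groups of $\ell$, and ignore the last two indices of each group. Given the design, the reduced groups are independent.

Write $P_i$ and $P_{ij}$ for the conditional probabilities that $i$, and both $i$ and $j$, are marked. Within a group, the probability of two or more marks is at most $\sum_{i<j}P_{ij}$. The probability that $i$ is the only mark lies between $P_i-\sum_{j\ne i}P_{ij}$ and $P_i$. The total variation distance from the product of the marginals is therefore at most $C\sum_{i<j}(P_{ij}+P_iP_j)$. By Lemma A.2, its expectation is $o(\sqrt\mu)$, uniformly over groups.

We can thus couple the actual and the independent marks so that the expected number of disagreements is $O(n\sqrt\mu/\ell)+o(n\sqrt\mu)$. Each disagreement alters the number of parity changes by at most two. Letting $n$ and then $\ell$ tend to infinity gives

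$$\frac{M(u)}{n\sqrt\mu}\xrightarrow{p}\sqrt{\frac2\pi}\,\frac{\sqrt{1-u^2}}{\sqrt{1-u}+\sqrt{1+u}}.$$

For every $u$, $M(u)$ is at most $\#\{i:Z_i^2\le2\mu\}$, whose second moment is $O(n^2\mu)$. The convergence therefore holds in $L^1$ and can be integrated over $u$. Substituting $u=\sin2\phi$ gives

$$\int_{-1}^1\frac{\sqrt{1-u^2}}{\sqrt{1-u}+\sqrt{1+u}}\,du=\int_{-\pi/4}^{\pi/4}(\sec\phi-4\sin^2\phi\cos\phi)\,d\phi=J.$$

By (9) and (10), $V_n(\lambda)/(n\mu^{3/2})\xrightarrow{p}J/\sqrt{2\pi}$. Since $\mu=\lambda/2$, the lemma follows. ∎

### Proof of Lemma 3

In the unconstrained model, a fit with $k^*-1$ change-points has a block of size at least three. In the constrained model, $\nu(Z-\Delta e)<\nu(Z)$ requires some sign to change or vanish, and then $\|e\|\ge|a_i'e|\ge|Z_i|$ for some $i$. In both cases $Q_n(1)\ge\min_iZ_i^2$, and a union bound gives the first assertion.

For the second assertion, consider first the unconstrained model. Take the triples in the first half of the data that start at $i\equiv1\pmod4$, and those in the second half that start at $j\equiv0\pmod4$. They are independent given the design. With probability bounded away from zero, each family contains a triple whose residual sum of squares is at most $1/(4n^2)$. Use the first triple if $n$ is odd and both if $n$ is even, and fill the rest with pairs. This partition has $k^*-1$ change-points.

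In the constrained model, consider the events

$$0<Z_i<1/(2n),\qquad Z_{i\pm1}<-1,\qquad|Z_{i\pm2}|>1,$$

for multiples $i$ of 7 with $i\le n-4$. They are independent. Since five consecutive $Z$'s have a nondegenerate normal law, all but a bounded number of them have probability at least $1/(Cn)$. So one of them occurs with probability bounded away from zero.

On that event, subtracting $e=Z_ia_i$ from $y$ removes the run $\{i\}$ and changes no other sign. Hence $Q_n(1)\le Z_i^2<1/(2n^2)$. ∎

### Proof of Lemma 4

Let $U_i$ indicate that $i$ has an odd position, counted from the left, in its run of the sequence $\zeta$. By Lemma A.3, $k^*=\sum_{i=1}^{n-2}U_i+O(1)$. The position of $i$ is at least $m$ with probability $p_m$, so $EU_i=\rho$.

Every third term of $\zeta$ forms an independent sequence, so $p_m\le C2^{-m/3}$. Thus $U_0$ is approximated in $L^2$, with exponentially small error, by a function of $\epsilon_{-m},\dots,\epsilon_m$.

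We apply the central limit theorem for stationary functions of an independent sequence (Billingsley, 1968, Theorem 21.1). It states that if these $L^2$ errors are summable, then $n^{-1}\mathrm{Var}(\sum_{i\le n}U_i)$ has a limit $\omega^2$, and the centered sum is asymptotically $N(0,n\omega^2)$ when $\omega>0$.

To show that $\omega>0$, divide the errors into consecutive groups of nine. Call the first group *good* if $\zeta_1<0<\zeta_2$ and $\zeta_6>0>\zeta_7$, and define goodness of the others by translation. This event has positive probability and does not involve the middle error $\epsilon_5$.

Condition on all errors except the middle errors of the good groups. Then $\nu(\zeta_1,\dots,\zeta_{n-2})$ is a constant plus a sum of independent terms, one for each good group, of the form $\nu(\zeta_2,\dots,\zeta_6)$. This term equals 3 for large positive $\epsilon_5$, when the signs are $(+,+,-,+,+)$. It equals 5 for large negative $\epsilon_5$, when they are $(+,-,+,-,+)$. Each group therefore contributes the same positive amount to the expected conditional variance, and $\omega>0$.

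The bivariate and trivariate normal orthant formulas give

$$p_2=\frac{\arccos(2/3)}{\pi}=0.26772\ldots,\qquad p_3=\frac14+\frac{\arcsin(1/6)-2\arcsin(2/3)}{2\pi}=0.04437\ldots$$

Also, $E(\zeta_4\mid\zeta_1,\zeta_2,\zeta_3)=-(4\zeta_1+9\zeta_2+12\zeta_3)/10$, which implies $p_4\le p_3/2$. Since $p_m$ is decreasing,

$$0.754<1-p_2+p_3/2\le\rho\le1-p_2+p_3<0.777.\qquad∎$$

### Proof of Lemma 5

By Lemma A.3,

$$V_n(\lambda)=\max_e\big[\lambda\{\nu(Z)-\nu(Z-\Delta e)\}-\|e\|^2\big]. \tag{11}$$

Call $i$ *pivotal* if its run in $Z$ has an even number of indices on each side of $i$. Setting $Z_i$ to zero lowers $\nu$ by one if $i$ is pivotal, and leaves $\nu$ unchanged otherwise. In particular, setting coordinates of a vector to zero never raises $\nu$.

Call $i$ *active* if $Z_i^2\le15\lambda$. An active index is *crowded* if another active index lies in its run or within distance two of it. Let $N$ be the number of crowded indices, and put

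$$T=\sum_{i\text{ pivotal}}(\lambda-Z_i^2)^+.$$

We first show that

$$|V_n(\lambda)-T|\le\lambda N. \tag{12}$$

*Lower bound.* Let $S$ be the set of pivotal indices that have $Z_i^2<\lambda$ and are not crowded. Take $e=\sum_{i\in S}Z_ia_i$. The summands have disjoint supports, so $\|e\|^2=\sum_SZ_i^2$, and $Z-\Delta e$ vanishes on $S$.

Any other coordinate that moves lies within distance two of $S$, so it is not active. It moves by at most $2\sqrt\lambda$ and therefore keeps its sign. The elements of $S$ lie in different runs, so $\nu$ falls by $|S|$. Hence $V_n(\lambda)\ge T-\lambda N$.

*Upper bound.* Given any $e$, let $S$ be the set of indices at which $Z-\Delta e$ does not have the strict sign of $Z$. For $i\in S$,

$$Z_i^2\le(a_i'e)^2\le e_i^2+e_{i+1}^2+e_{i+2}^2.$$

Let $S_1$ be the set of inactive elements of $S$. Let $S_0$ be the set of active elements of $S$ that are not crowded and are at distance at least three from $S_1$. Then $|S\setminus S_0|\le N+5|S_1|$.

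The triples starting in $S_0$ are disjoint from each other and from those starting in $S_1$. Each coordinate belongs to at most three triples. Therefore

$$\|e\|^2\ge\sum_{S_0}Z_i^2+\frac13\sum_{S_1}Z_i^2\ge\sum_{S_0}Z_i^2+5\lambda|S_1|.$$

After their coordinates in $S$ are set to zero, $Z$ and $Z-\Delta e$ have the same signs. Since the elements of $S_0$ lie in different runs of $Z$,

$$\nu(Z)-\nu(Z-\Delta e)\le\#\{i\in S_0:i\text{ pivotal}\}+N+5|S_1|.$$

Substituting these two bounds into (11) gives $V_n(\lambda)\le T+\lambda N$, and (12) follows.

*The size of $N$.* Two indices within distance two are both active with probability $O(\lambda)$, because the joint density is bounded. For indices at distance $m\ge3$, consider every third variable between them. By independence, the probability that the two indices are both active and lie in one run is at most $C\lambda2^{-m/3}$. Hence $EN=O(n\lambda)$, and $\lambda N=o_p(n\lambda^{3/2})$.

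*The size of $T$.* For fixed $\ell$, let $T_\ell$ keep only those terms of $T$ for which the run of $i$ contains neither $i-\ell$ nor $i+\ell$. The same independence argument gives

$$E|T-T_\ell|\le Cn\lambda^{3/2}2^{-\ell/3}.$$

The terms of $T_\ell$ are $(2\ell+2)$-dependent, are bounded by $\lambda$, and are nonzero with probability $O(\sqrt\lambda)$. Thus $\mathrm{Var}(T_\ell)=O(n\lambda^{5/2})=o(n^2\lambda^3)$.

Except for a bounded number of indices near the ends and the true change-points, each term is distributed as in the stationary sequence $\zeta$. Given $Z_i=z$, the probability that $i$ is pivotal and is kept tends, as $z\downarrow0$, to

$$q_\ell=P(L^+\text{ and }L^-\text{ are even and less than }\ell\mid\zeta_0=0).$$

By symmetry, the limit as $z\uparrow0$ is the same. Consequently,

$$ET_\ell\sim\frac{nq_\ell}{\sqrt{2\pi}}\int(\lambda-z^2)^+\,dz=\frac{4q_\ell}{3\sqrt{2\pi}}\,n\lambda^{3/2}.$$

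Since $q_\ell\to q$ as $\ell\to\infty$, we obtain $T/(n\lambda^{3/2})\xrightarrow{p}v$. The lemma now follows from (12). ∎
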